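\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}{\widetilde}

\title{From Truthfulness to Investment Efficiency:\\ Black-Box Reductions for One and Many Learning Investors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truthful mechanism with a nearly optimal allocation can lose almost all welfare once a bidder may invest in her value. The known general guarantees, for best-responding and for learning investors, require the allocation algorithm to control its confirming negative externalities, as XCONE algorithms do. We remove this requirement for all downward-closed allocation problems. First, we give a black-box reduction that turns any truthful $\beta$-approximation, on any domain of valuations, into a randomized truthful $\beta/30$-approximation for investment. For packing problems, a second reduction turns the ratio $1-\eps$ into $1-O(\eps)$. Second, we determine the cost of having several learning investors. With $k$ arbitrary no-regret investors we guarantee an $\Omega(\beta/k)$ fraction of the optimal welfare. No mechanism, even an adaptive one selling a single item, guarantees more than $1/k$. Third, we show that XCONE cannot be obtained by such a reduction: enforcing it takes exponentially many oracle calls or loses a polynomial factor. If one-way functions exist, our general reduction needs both its randomization and a constant-factor loss.
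\end{abstract}

\section{Introduction}

Bidders often spend resources before an auction to change what winning is worth to them. A carrier builds a network before it bids for spectrum, and an advertiser improves a campaign before it bids for impressions. A mechanism should therefore be judged by its welfare net of these costs. The Vickrey--Clarke--Groves (VCG) mechanism gives a single investor exactly the right incentives \citep{Rog92}, but running it is often intractable.

\citet{AKLLM23} showed that approximation can destroy these incentives. They also identified a condition, excluding confirming negative externalities (XCONE), under which an algorithm has the same approximation ratio with and without a best-responding investor. \citet{LZZ25} proved that every such investment guarantee survives when the investor only learns with no regret in a changing environment.

Two obstacles limit this theory. The first is that it tests a given algorithm and offers no general repair when the test fails. For the knapsack problem, \citet{AKLLM23} had to design a new approximation scheme. It has been unclear whether each truthful mechanism in the literature must be redesigned in this way, and whether this is even possible.

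The second obstacle is that the guarantees concern one investor. With several investors, VCG itself has inefficient equilibria. \citet{LZZ25} close by asking whether the approximation ratio is preserved when several investors learn at once.

Both obstacles lead to one question: \emph{given only a truthful approximation mechanism, how much welfare can a designer guarantee when bidders learn to invest?} We show that she can keep the approximation ratio up to a factor of order $k$, the number of investors, and that this dependence on $k$ is optimal.

\subsection{An Example}

There are $n\ge3$ bidders, and it is feasible to serve all of them. An algorithm serves everybody, with one exception: if some value exceeds $1/\eps$ times the sum of the others, that bidder is served alone. This rule is monotone and is a $(1-\eps)$-approximation.

Let the investor have value $0$ and everybody else value $1$. Her threshold price is $0$. Suppose she can pay $Z>n/\eps$ to raise her value to $Z+1$. She does so, all other bidders are dropped, and the net welfare is $1$ instead of $n$. This is the kind of failure found by \citet{AKLLM23}.

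A natural repair is to exclude each bidder with probability $1/2$, so that the others are often shielded from the investor. But now an investment with value $3Z$ and cost $2Z$ is unprofitable. The welfare stays below $n$, while the optimum exceeds $Z$. The guarantee is zero.

A reduction must therefore shield the others from every potential investor, and it must also serve each bidder with probability approaching one as her value grows. We meet both demands by excluding bidders at random and letting anyone, excluded or not, \emph{buy out} the market at a price computed from the other reports.

\subsection{Summary of Main Results}

Our first result is a reduction from investment efficiency to truthfulness (Theorem~\ref{thm:one}). It turns any truthful $\beta$-approximation for a downward-closed problem into a truthful $\beta/30$-approximation for static and dynamic investment. It is not told who invests or what her options are. It needs no product structure on valuations, so it applies to combinatorial auctions. A deterministic mechanism is called only three times. For packing problems, a different reduction preserves approximation schemes (Theorem~\ref{thm:scheme}).

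Our second result answers the worst-case question about several learners. For $k$ investors with arbitrary no-regret algorithms, we obtain the ratio $\beta/(120k)$ (Theorem~\ref{thm:many}). Conversely, against standard learning algorithms no mechanism beats $1/k$ (Theorem~\ref{thm:lower}). This holds even for one item, with unlimited computation, and with rules that adapt to all past bids.

Finally, we show why the reductions take the form they do. No efficient black-box procedure makes a monotone algorithm XCONE without a polynomial loss (Theorem~\ref{thm:xcone}). On general domains, and assuming one-way functions, a deterministic truthful ratio of $1-1/n$ for allocation can coexist with a best deterministic ratio of $\Theta(1/n)$ for investment. The best randomized ratio for that problem is at most $1/2+o(1)$ (Proposition~\ref{prop:owf}).

\subsection{Related Literature}

Investment incentives under exact optimization are studied by \citet{Rog92} and \citet{BV02}. The two papers closest to ours are \citet{AKLLM23} and \citet{LZZ25}. They give conditions under which a given algorithm keeps its ratio, whereas we construct a suitable mechanism from an arbitrary truthful one. The question of whether XCONE can be enforced with oracle access goes back to the first of these papers. Lemma~\ref{lem:residual} below restates their arguments for randomized mechanisms, and we do not regard it as new.

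Black-box reductions from algorithms to truthful mechanisms face strong lower bounds \citep{CIL12,Suk17,GLT19}. Those bounds do not apply here, because our input is already truthful. Theorem~\ref{thm:xcone} uses their oracle model and their device of hiding the feasibility constraint. Proposition~\ref{prop:owf} embeds a hard search problem in a bidder's menu, in the spirit of \citet{Dob11}.

Several of our tools are classical. Pricing one random group from another is due to \citet{GHKSW06}. Combining a sample with a second-price auction for the grand bundle is due to \citet{DNS12}. Mechanisms of this kind typically exclude a bidder with constant probability whatever she bids, and so fail as in our example. The randomly shifted grid in Theorem~\ref{thm:scheme} is the consensus technique of \citet{GH03}, and truncation of large values appears in the schemes of \citet{BKV05} and \citet{AKLLM23}.

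Mean-based learning was introduced by \citet{BMSW18}. \citet{Zhang23} steer no-regret learners to a chosen equilibrium by paying them. Our designer makes no payments to bidders and does not observe investments.

\section{Model}

\subsection{Allocation and Truthful Mechanisms}

There is a set $N$ of $n$ bidders and a finite set $O$ of outcomes, which contains a null outcome. Bidder $j$ has a valuation $v_j:O\to\R_{\ge0}$ that gives the null outcome value $0$. It lies in a domain $V_j$, which is arbitrary except that it contains the zero valuation. The set $A\subseteq O^N$ of feasible allocations is \textbf{downward closed}: replacing any bidder's outcome by the null outcome preserves feasibility. We suppress $A$ in the notation. The \textbf{optimal welfare} is $W^*(v)=\max_{a\in A}\sum_jv_j(a_j)$.

The \textbf{solo value} of bidder $j$ is $\sigma_j=\max_{a\in A}v_j(a_j)$. To \emph{serve $j$ alone} is to give her an outcome attaining $\sigma_j$ and everybody else the null outcome. We assume that such an outcome can be computed. In a combinatorial auction it is the grand bundle.

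A \textbf{truthful mechanism} $(x,p)$ is a probability distribution over deterministic mechanisms. In each of them, truthful reporting is a dominant strategy and gives nonnegative utility, and payments are nonnegative. We write $W_x(v)$ for the expected welfare and $u_j(v)$ for bidder $j$'s expected value minus payment. The mechanism is a \textbf{$\beta$-approximation for allocation} if $W_x(v)\ge\beta W^*(v)$ for all $v$. To \emph{run it on a group} $G\subseteq N$, we replace the valuations outside $G$ by zero and give those bidders the null outcome.

In a \textbf{packing problem}, each bidder is packed or not, and $v_j\in\R_{\ge0}$ is her value for being packed. Then $A$ is a downward-closed family of sets, which we assume contains all singletons. An algorithm is \textbf{monotone} if a packed bidder stays packed when her value rises. Such an algorithm is truthful with threshold payments. A monotone algorithm is \textbf{XCONE} if neither raising a packed bidder's value nor lowering an unpacked bidder's value ever reduces the welfare of the other bidders \citep{AKLLM23}.

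\subsection{Static Investment Environment}

A state $s$ is drawn from a distribution on a finite set. It determines the feasible set and the valuations of the bidders who do not invest. An investor $i$ has a finite set $I_i$ of \textbf{investments} $(\nu,c)$, where $\nu$ maps states to $V_i$ and $c\in\R$ is a cost. At least one investment has cost zero. She chooses an investment before the state and the mechanism's coins are drawn, and then reports $\nu(s)$. Her payoff and the welfare are both net of $c$.

A mechanism is a \textbf{$\gamma$-approximation for static investment} if the following holds in every instance with one investor, whichever bidder she is. Each of her best responses yields expected net welfare at least
$\gamma\max_{(\nu,c)\in I_i}\E\,[W^*(\nu(s),v_{-i}(s))-c]$.

\subsection{Dynamic Learning Environment}

We extend the model of \citet{LZZ25} to a set $K\subseteq N$ of investors. There are $T$ rounds, and the sets $I_i$ are fixed. States are independent across rounds. Their distributions, the feasible sets and the valuations of non-investors may change arbitrarily, according to a sequence fixed in advance. In each round the investors choose investments simultaneously, the state is drawn, and everybody reports truthfully. The mechanism sees reports but not investments. Each investor observes her own payoff. Our results also hold if she observes the payoffs of her other options.

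Let $r_i^{(t)}(a)$ be the payoff that investment $a$ would give investor $i$ in round $t$, with the state, the other reports and the mechanism's coins held fixed. If she chooses $a_i^{(t)}$, her \textbf{regret} is
\[
\Reg_i=\E\Big[\max_{a\in I_i}\sum_{t=1}^T r_i^{(t)}(a)-\sum_{t=1}^T r_i^{(t)}(a_i^{(t)})\Big].
\]
Let $\tl W$ be the expected total net welfare. The benchmark $\tl W^*$ is the largest expected total net welfare of a fixed profile of investments, with the optimal allocation in every round.

\begin{definition}
A mechanism is a \textbf{$\gamma$-approximation for dynamic investment with $k$ investors} if, in every instance with $|K|\le k$ and for all learning algorithms,
\[
\tl W\ \ge\ \gamma\,\tl W^*-\sum_{i\in K}\Reg_i .
\]
\end{definition}

For $k=1$ this is the definition of \citet{LZZ25}. Guarantees for one investor are governed by two quantities:
\[
R_i(v)=W_x(v)-u_i(v),\qquad
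D_i(v_{-i})=\sup_{v_i'\in V_i}\big[W^*(v_i',v_{-i})-u_i(v_i',v_{-i})\big].
\]
The \textbf{residual welfare} $R_i$ is the value received by the others plus the payment of $i$. It is what remains if her cost uses up all her utility. The quantity $D_i$ is the most that a planner could obtain from an investment on which she just breaks even.

\begin{lemma}\label{lem:residual}
Let $\gamma\in(0,1]$. A truthful mechanism is a $\gamma$-approximation for static investment if and only if $R_i(v)\ge\gamma D_i(v_{-i})$ for all $i$ and $v$. In that case, running it with fresh coins in each round is a $\gamma$-approximation for dynamic investment with one investor.
\end{lemma}

\begin{proof}
Assume the inequality. Fix a state, and let two investments with costs $c,c^*$ lead to profiles $v,v^*$. Their payoffs are $U=u_i(v)-c$ and $U^*=u_i(v^*)-c^*$. Then
\begin{equation}\label{eq:pointwise}
W_x(v)-c=R_i(v)+U\ \ge\ \gamma\,\big(W^*(v^*)-c^*\big)+U-\gamma U^*.
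\end{equation}
Take the first investment to be the one chosen and the second to be the benchmark investment. A free investment has nonnegative payoff. So a best response has $\E U\ge\max\{\E U^*,0\}\ge\gamma\E U^*$, which gives the static guarantee. In the dynamic environment, $\E\sum_tU\ge\max\{\E\sum_tU^*,0\}-\Reg_i$, and we sum \eqref{eq:pointwise} over the rounds.

Conversely, take a single state and the investments $(0,0)$, $(v_i,u_i(v))$ and $(v_i',u_i(v_i',v_{-i}))$. All three have payoff zero. Hence the second is a best response, and its net welfare is $R_i(v)$. The benchmark is at least $W^*(v_i',v_{-i})-u_i(v_i',v_{-i})$.
\end{proof}

\section{Main Results}

Section~\ref{sec:one} gives the general reduction, and Section~\ref{sec:many} treats several investors. Section~\ref{sec:scheme} shows how to preserve approximation schemes. Section~\ref{sec:det} gives the limits of deterministic reductions.

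\subsection{Approximation for a Single Investor}\label{sec:one}

\begin{theorem}\label{thm:one}
Let $(x,p)$ be a truthful $\beta$-approximation for allocation in a downward-closed problem. Then Algorithm~\ref{alg:buyout} is truthful. It is a $\beta/30$-approximation for static investment and for dynamic investment with one investor. It makes $O(1/\beta)$ calls to $(x,p)$, and three calls suffice if $(x,p)$ is deterministic.
\end{theorem}

Consider combinatorial auctions with $m$ items and access to value and demand queries. Polynomial-time truthful mechanisms are known with allocation ratio $\Omega(1/\sqrt m)$ for general monotone valuations \citep{DNS12}. The ratios $\Omega((\log\log m)^{-3})$ and $\Omega((\log\log m)^{-2})$ are known for subadditive and submodular valuations, respectively \citep{AKS21}.

\begin{corollary}
Each of these three ratios is achieved, up to a constant factor, by a polynomial-time truthful mechanism for static investment and for dynamic investment with one investor.
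\end{corollary}

\begin{algorithm}[ht]
\caption{The buyout reduction}\label{alg:buyout}
With probability $3/5$, run a second-price auction on the solo values and serve the winner alone. Otherwise:
\begin{enumerate}
\item Place each bidder independently and uniformly in one of $G_1,G_2,G_3$.
\item For $\ell=1,2$, let $X_\ell$ be the largest welfare in $\lceil30/\beta\rceil$ independent runs of $(x,p)$ on $G_\ell$. The \emph{reserve} of bidder $j$ is $\rho_j=X_2$ if $j\in G_1$, and $\rho_j=X_1$ otherwise.
\item Run $(x,p)$ once on $G_3$. If $j\in G_3$ and $\sigma_h\le\rho_h$ for all $h\ne j$, the \emph{default} of $j$ is her outcome and payment in this run. Otherwise her default is the null outcome at price $0$.
\item The \emph{buyout price} of $j$ is $P_j=\max\{\rho_j,\max_{h\ne j}\sigma_h\}$. If $\sigma_j-P_j$ strictly exceeds the utility of her default, she receives an outcome attaining $\sigma_j$ and pays $P_j$. Otherwise she receives her default.
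\end{enumerate}
\end{algorithm}

The buyout keeps $D_i$ small, since an investor can always obtain her best outcome for at most the optimal welfare of the others. The partition keeps $R_i$ large. An investor outside $G_3$ either leaves that group undisturbed or pays a reserve comparable to its guaranteed welfare.

The delicate point is truthfulness. A bidder in $G_3$ can influence another bidder's default, and hence whether that bidder buys out. For this reason Step~3 cancels defaults as soon as someone else \emph{exceeds her reserve}, whether or not she buys.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Feasibility.} Defaults have nonnegative utility, so a bidder $j$ who buys out has $\sigma_j>P_j$. She has the unique highest solo value, so nobody else buys out. She also exceeds her reserve, so all other defaults are null. If nobody buys out, the allocation is feasible by downward closure.

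\emph{Truthfulness.} Fix all coins. The price $P_j$ does not depend on $j$'s report. If $j\notin G_3$, her default is always null. If $j\in G_3$, her report affects no reserve, so it does not affect whether her default is cancelled. If it is not cancelled, truthful reporting maximizes its utility. Thus a truthful report gives her the better of the buyout and the best attainable default. Utilities and payments are nonnegative.

\emph{Bounding $D_i$.} From now on $u_i$, $R_i$ and $D_i$ refer to the new mechanism. Fix $i$ and $v$, and put $F=W^*(0,v_{-i})$ and $\sigma=\max_{j\ne i}\sigma_j\le F$. A valuation $v_i'$ with solo value $\sigma_i'$ has $W^*(v_i',v_{-i})\le\sigma_i'+F$. Its utility is at least $\sigma_i'-\sigma$ in the second-price auction. In the other branch it is at least $\sigma_i'-F$, because $P_i\le F$. Hence
\begin{equation}\label{eq:D}
D_i(v_{-i})\le1.4F+0.6\sigma .
\end{equation}

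\emph{Splitting the optimum.} Let $w_j$ be $j$'s value in an optimal allocation at $(0,v_{-i})$. Thus $w_i=0$, $w_j\le\sigma$ and $\sum_jw_j=F$. Put
\[
d_\ell=\sum_{j\in G_\ell}w_j-\frac F3,\qquad \mu=\frac F3+\min_{\ell}d_\ell .
\]
Each group has optimal welfare at least $\mu$. Since $d_1+d_2+d_3=0$, we have $\min_\ell d_\ell\ge-(\frac23\sum_\ell d_\ell^2)^{1/2}$. Also $\E\sum_\ell d_\ell^2=\frac23\sum_jw_j^2\le\frac23\sigma F$. Jensen's inequality and the AM--GM inequality give
\begin{equation}\label{eq:mu}
\E\mu\ \ge\ \frac F3-\frac23\sqrt{\sigma F}\ \ge\ \frac{2F}9-\sigma .
\end{equation}

\emph{Bounding $R_i$.} The residual welfare is nonnegative for all coins, and it equals $\sigma$ in the second-price auction. In the other branch, condition on a partition with $i\notin G_3$.

A run on a group never exceeds the group's optimum, and its mean is at least $\beta$ times that optimum. So it reaches $0.9\beta$ times the optimum with probability at least $0.1\beta$. It follows that $X_1,X_2\ge0.9\beta\mu$ with probability at least $1-2e^{-3}>0.9$. Suppose this happens and $\sigma\le0.9\beta\mu$. Then no bidder other than $i$ exceeds her reserve, and there are two cases.
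\begin{itemize}
\item If $\sigma_i>\rho_i$, then $i$ buys out and pays $\rho_i\ge0.9\beta\mu$.
\item Otherwise the run on $G_3$ is implemented. It is independent of $X_1$ and $X_2$, so it gives the others expected value at least $\beta\mu$.
\end{itemize}
The conditional residual welfare is therefore at least $0.9(0.9\beta\mu-\sigma)$. This bound is trivially true when $\sigma>0.9\beta\mu$. The event $i\notin G_3$ has probability $2/3$ and is independent of $\mu$. By \eqref{eq:mu},
\[
R_i(v)\ \ge\ 0.6\sigma+0.4\cdot\tfrac23\cdot0.9\,(0.2\beta F-1.9\sigma)
=0.048\beta F+0.144\sigma .
\]
By \eqref{eq:D} this is at least $\frac\beta{30}D_i(v_{-i})$. Lemma~\ref{lem:residual} completes the proof.
\end{proof}

\subsection{Approximation for Multiple Learning Investors}\label{sec:many}

The guarantee of Theorem~\ref{thm:one} does not depend on who invests. We can therefore thin the market once, at the start, and let a surviving investor learn in the market that remains.

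\begin{theorem}\label{thm:many}
Let $(x,p)$ be a truthful $\beta$-approximation for allocation in a downward-closed problem. Before the first round, admit each bidder independently with probability $1/k$. In every round, run Algorithm~\ref{alg:buyout} on the admitted bidders. This mechanism is truthful and is a $\beta/(120k)$-approximation for dynamic investment with $k$ investors.
\end{theorem}

\begin{proof}
Truthfulness is inherited, and $k=1$ is Theorem~\ref{thm:one}. Let $k\ge2$. Write $\tl W^*=\sum_{j\in N}B_j$, where $B_j$ is $j$'s expected total value in the benchmark solution minus her total cost. Condition on the admitted set $G$, and let $\Reg_i(G)$ be the conditional regret.

Each investor has a free investment, so her expected payoff is at least $-\Reg_i(G)$. Welfare is the sum of all payoffs and payments. Hence the conditional welfare is always at least $-\sum_{i\in K}\Reg_i(G)$.

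Suppose $|G\cap K|\le1$. Then the admitted bidders form an instance with at most one investor. Its benchmark is at least $\sum_{j\in G}\max\{B_j,0\}$, by downward closure and because an investor with $B_i<0$ can be assigned a free investment. Apply Theorem~\ref{thm:one} and add the payoffs of the excluded investors. The conditional welfare is at least
\[
\frac\beta{30}\sum_{j\in G}\max\{B_j,0\}-\sum_{i\in K}\Reg_i(G).
\]
For each $j$, the probability that $j$ is admitted and no investor other than $j$ is admitted is at least $\frac1k(1-\frac1k)^k\ge\frac1{4k}$. Averaging over $G$ proves the claim.
\end{proof}

Discarding most investors looks wasteful, and one might hope to coordinate them by adjusting the rules over time. We show that this is impossible in the worst case. An \textbf{adaptive mechanism} selects a truthful mechanism in each round as a function of past reports and private coins. It may know $T$, the investors and their investment sets.

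Call a learning algorithm \textbf{mean-based} if the following holds for some $\kappa=o(1)$. In expectation, there are only $o(T)$ rounds in which it picks an option whose cumulative payoff trails that of another option by more than $\kappa T$. This is implied by the definition of \citet{BMSW18}. They show that their class contains no-regret versions of EXP3, multiplicative weights and follow-the-perturbed-leader.

\begin{theorem}\label{thm:lower}
Fix $k\ge2$ and $\delta\in(0,1/2]$. One item is sold in each round to $k$ investors with values in $\{0,1\}$. There are investment sets and a constant $c_0>0$ with the following property. For every adaptive mechanism, all mean-based learning algorithms and all large $T$, some dynamic instance has
\[
\tl W^*\ge c_0T\qquad\text{and}\qquad\tl W\le\Big(\frac1k+4\delta\Big)\tl W^* .
\]
In particular, no adaptive mechanism is a $\gamma$-approximation for dynamic investment with $k$ investors for any $\gamma>1/k$.
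\end{theorem}

In this setting, giving every item for free to one uniformly chosen investor achieves $1/k$. So $1/k$ is the exact optimal ratio.

The proof introduces a sequence of technologies, each of which becomes slightly profitable in its own phase. Users of the same technology never want the item at the same time, so efficiency requires everybody to adopt it. But while two investors share a technology, either one would sometimes collide with the other by switching to a future one. The mechanism must resolve these hypothetical collisions against one of them, and that investor learns to avoid the future technology. Thus each pair of investors can be coordinated only once.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The instances.} Put
\[
M=\lceil k^2/\delta\rceil,\quad c=\frac1{2k},\quad\zeta=\frac\delta{kM},\quad
\theta=\frac{c^2\zeta}8,\quad\theta_\ell=\theta\,\delta^{M-\ell}\ \ (1\le\ell\le M).
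\]
A state is a vector $(s_1,\dots,s_M)\in\{0,1,\dots,k\}^M$ with independent coordinates. Each investor $i\in\{1,\dots,k\}$ has options $0,1,\dots,M$. Option $0$ has value and cost zero, so its payoff is always zero. Option $\ell\ge1$ costs $c$, and gives value $1$ if $s_\ell=i$ and value $0$ otherwise.

Split time into $M$ equal phases. We assume that $M$ divides $T$, since leftover rounds affect only lower-order terms. In the \emph{full instance}, $\Pr[s_\ell=i]$ equals $c+\theta_\ell$ during phase $\ell$ and $c$ at all other times, for every investor $i$. \emph{Instance $\ell$} agrees with the full instance through phase $\ell$, after which all these probabilities equal $c$. We first study the full instance.

\emph{Hypothetical collisions.} Let $e_i^{(t)}(\ell)$ be the expectation of $r_i^{(t)}(\ell)$ given the mechanism's coins, the history, and the options chosen in round $t$. Payments are nonnegative. So for $\ell\ge1$, under the same conditioning,
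\begin{equation}\label{eq:e}
e_i^{(t)}(\ell)\le\theta-\Pr[\,s_\ell=i\text{ and $i$ would not get the item with option $\ell$}\,].
\end{equation}
Suppose that $i\ne j$ both choose $\ell\ge1$ in round $t$, and let $\ell'\notin\{0,\ell\}$. Compare a deviation of $i$ to $\ell'$ on the event $\{s_{\ell'}=i,\,s_\ell=j\}$ with a deviation of $j$ to $\ell'$ on the event $\{s_{\ell'}=j,\,s_\ell=i\}$. The two events have the same probability, which is at least $c^2$.

They also induce the same distribution of reports. Both $i$ and $j$ report $1$, any other user of $\ell$ or $\ell'$ reports $0$, and the remaining reports depend only on other coordinates of the state. At each report profile, at most one of $i$ and $j$ gets the item. So \eqref{eq:e} gives
\begin{equation}\label{eq:pair}
e_i^{(t)}(\ell')+e_j^{(t)}(\ell')\le2\theta-c^2 .
\end{equation}

\emph{Each pair is coordinated at most once.} Say that a pair is \emph{coordinated in phase $\ell$} if both members choose option $\ell$ together in at least $\zeta T$ rounds of that phase. Suppose that $\{i,j\}$ is coordinated in phase $\ell$, and let $\ell'>\ell$. By \eqref{eq:e} and \eqref{eq:pair}, one member, say $i$, has $\sum_te_i^{(t)}(\ell')\le\theta T-c^2\zeta T/2$ at the end of phase $\ell$. At all later times her sum is at most
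\[
2\theta T-c^2\zeta T/2=-c^2\zeta T/4 .
\]

Payoffs lie in $[-c,1]$. By Azuma's inequality and a union bound, with probability $1-o(1)$ all partial sums of $r_i^{(t)}(\ell')-e_i^{(t)}(\ell')$ are at most $T^{2/3}$, for all $i$ and $\ell'$. On this event and for large $T$, option $\ell'$ trails option $0$ for investor $i$ by more than $\kappa T$ throughout phase $\ell'$. By the mean-based property and Markov's inequality, with probability $1-o(1)$ the investors pick such trailing options fewer than $\zeta T$ times in total. Hence, with probability $1-o(1)$, no pair is coordinated in two phases.

\emph{A phase with little investment.} It follows that in some phase $\ell$, the probability that any pair is coordinated is at most $\binom k2/M+o(1)$. Let $Y_\ell\le kT/M$ be the number of choices of option $\ell$ made during phase $\ell$. Every integer $b\ge0$ satisfies $b\le1+\binom b2$. So $Y_\ell\le T/M+\binom k2\zeta T$ when no pair is coordinated in phase $\ell$. Therefore
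\[
\frac{\E Y_\ell}{kT/M}\le\frac1k+\frac{kM\zeta}2+\frac{k^2}{2M}+o(1)\le\frac1k+\delta+o(1).
\]

\emph{Welfare.} Now consider instance $\ell$. Play through phase $\ell$ has the same distribution as in the full instance. Choosing option $\ell'\le\ell$ in phase $\ell'$ creates expected value minus cost $\theta_{\ell'}$, and every other choice creates zero. Even if every bidder were always served, we would have
\[
\tl W\le\sum_{\ell'\le\ell}\theta_{\ell'}\,\E Y_{\ell'}
\le\Big(\frac1k+3\delta+o(1)\Big)\frac{k\theta_\ell T}M ,
\]
because $\sum_{\ell'<\ell}\theta_{\ell'}\le2\delta\theta_\ell$. If everybody always chooses option $\ell$, at most one value is positive in each round, so all value is realized. Thus $\tl W^*\ge k\theta_\ell T/M$, and we may take $c_0=k\theta_1/M$.
\end{proof}

\subsection{On Approximation Schemes}\label{sec:scheme}

A constant-factor loss is too much when the given algorithm is nearly optimal. For packing problems it can be avoided.

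\begin{theorem}\label{thm:scheme}
Let $x$ be a deterministic monotone $(1-\eps)$-approximation for allocation in a packing problem, where $0<\eps<1/100$. There is a truthful mechanism that is a $(1-100\eps)$-approximation for static investment and for dynamic investment with one investor. Its allocation is computed with oracle access to $x$ alone, in time polynomial in $n$, $1/\eps$ and the bit length of the values.
\end{theorem}

Thus every packing problem with a monotone (fully) polynomial-time approximation scheme has a randomized one for investment. \citet{AKLLM23} obtained a deterministic scheme for knapsack by a construction specific to that problem.

The idea is to cap the highest bid at a few times the welfare of the remaining bidders. The error of $x$ then no longer grows with any single bid. The cap depends on the bids, which threatens monotonicity. However, only a small raise can turn a winner into a loser, and a small raise rarely moves a randomly rounded cap. The proof is in Appendix~\ref{app:scheme}.

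\subsection{On Deterministic Reductions}\label{sec:det}

The earlier theory suggests a different route: first make the algorithm XCONE, and then apply the theorems of \citet{AKLLM23} and \citet{LZZ25}. This route fails even on the inputs covered by Theorem~\ref{thm:scheme}.

An \textbf{XCONE transformation} for accuracy $\eps$ is a deterministic procedure with oracle access to an algorithm $x$. Whenever $x$ is a monotone $(1-\eps)$-approximation for a packing problem, the procedure must compute a feasible, monotone and XCONE algorithm for that problem.

\begin{theorem}\label{thm:xcone}
For every $\eps\in(0,1)$ there is $c>0$ such that the following holds for all large $n$. Consider an XCONE transformation that makes at most $2^{n^c}$ oracle calls per input. It may also test the feasibility of sets of size at most $n^c$. Then for some packing problem and some monotone $(1-\eps)$-approximation $x$, the resulting algorithm has allocation ratio at most $n^{-c}$.
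\end{theorem}

On general domains, the obstacle extends from XCONE to the investment guarantee itself, and from oracle reductions to all efficient mechanisms.

\begin{proposition}\label{prop:owf}
Assume that one-way functions exist. There is a downward-closed problem with a deterministic polynomial-time truthful $(1-1/n)$-approximation for allocation such that, for large $n$:
\begin{enumerate}
\item every deterministic polynomial-time truthful mechanism has ratio at most $1/(n-1)$ for static investment;
\item every randomized polynomial-time truthful mechanism has ratio at most $1/2+o(1)$ for static investment.
\end{enumerate}
\end{proposition}

The second-price auction on solo values has $R_i=\sigma$ and $D_i\le n\sigma$, where $\sigma=\max_{j\ne i}\sigma_j$. Its investment ratio is therefore at least $1/n$. So on this problem a deterministic mechanism can do essentially no better than serving one bidder, while Theorem~\ref{thm:one} gives a constant ratio. Both results are proved in Appendix~\ref{app:det}.

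\section{Conclusion and Discussion}

In downward-closed problems, randomized truthful mechanisms achieve the same approximation ratios with and without an investor, up to a universal constant. Any future improvement in truthful approximation therefore carries over to a learning investor. Having $k$ learning investors costs a further factor of order $k$. That loss comes from coordination, since it is already present when one item is sold.

Several questions remain open. The best constant in Theorem~\ref{thm:one} lies between $1/30$ and, assuming one-way functions, $1/2$. The problem in Proposition~\ref{prop:owf} does not have a product domain, and we do not know whether packing problems admit a lossless reduction for every $\beta$. Theorem~\ref{thm:xcone} does not cover transformations that can test the feasibility of arbitrary sets. For several investors, we have shown that the dependence on $k$ is optimal, but not that the losses $\beta$ and $1/k$ must multiply. Finally, Theorem~\ref{thm:lower} uses a changing environment, thin profit margins and learners who weigh the entire past. It would be useful to know how much an adaptive mechanism gains when one of these features is absent.

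\appendix

\section{Missing Proofs in Section~\ref{sec:scheme}}\label{app:scheme}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Put $\eta=2\eps<1/50$, and write $v(S)=\sum_{j\in S}v_j$. Let $F_j=W^*(0,v_{-j})$ and $f(v)=\min_jF_j$. The function $f$ is nondecreasing and $1$-Lipschitz in each coordinate. It is at least the second-highest value, because singletons are feasible. We write $f$ for $f(v)$.

\emph{The mechanism.} Let $\lfloor v\rfloor$ round each positive value down to a power of $1+\eps$. With $n$ calls we compute
\[
\hat f(v)=\min_jW_x(0,\lfloor v\rfloor_{-j})\in[(1-\eta)f,\ f].
\]
Draw $\omega$ uniformly from $[0,1)$. If $f>0$, let $H$ be three times the smallest number of the form $2^{m+\omega}$, $m\in\mathbb Z$, that is at least $\hat f(v)$. Then $2f\le H\le6f$. Let $z(v)$ be the set packed by $x$ on the bids $\min\{\lfloor v_j\rfloor,H\}$. If $f=0$, at most one value is positive, and $z(v)$ is the set of bidders with positive value.

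Our algorithm $y$ packs $j$ if $v_j>0$ and $j\in z(b,v_{-j})$ for every $b\ge v_j$. For each $\omega$ it is feasible and monotone, and we charge threshold prices.

\emph{The error of $z$.} We claim that
\begin{equation}\label{eq:additive}
v(z(v))\ge W^*(v)-7\eta f .
\end{equation}
This is clear if $f=0$. Otherwise let $\bar v_j=\min\{v_j,H\}$. Then $W^*(\bar v)\le f+H\le7f$ and $\bar v(z(v))\ge(1-\eta)W^*(\bar v)$. This proves \eqref{eq:additive} when no value exceeds $H$.

If $v_h>H$, then $h$ is the only such bidder, and $F_j\ge v_h>f$ for $j\ne h$. So $F_h=f$. A feasible set without $h$ is worth at most $f<(1-\eta)H\le(1-\eta)W^*(\bar v)$, and therefore $h\in z(v)$. Removing the cap adds $v_h-H$ to the value of $z(v)$, and at most that much to the optimum. This proves \eqref{eq:additive}.

Let $c_j\ge0$ be the VCG threshold of $j$, which depends only on $v_{-j}$. The best set containing $j$ is worth $F_j+v_j-c_j$, so $W^*(v)=F_j+(v_j-c_j)^+$. By \eqref{eq:additive},
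\begin{equation}\label{eq:threshold}
v_j>c_j+7\eta f\ \Rightarrow\ j\in z(v),\qquad
v_j<c_j-7\eta f\ \Rightarrow\ j\notin z(v).
\end{equation}

\emph{Passing from $z$ to $y$.} Let $j\in z(v)$ and $b=v_j+\Delta$ with $\Delta>17\eta f$. Since $17(1-7\eta)>14$,
\[
b-c_j\ge\Delta-7\eta f>7\eta(f+\Delta)\ge7\eta f(b,v_{-j}).
\]
So $j\in z(b,v_{-j})$ by \eqref{eq:threshold}. Only bids $b\le v_j+17\eta f\le v_j+\hat f(v)$ need to be checked. As $z$ depends only on rounded bids, this gives the running time.

For $b\in[v_j,v_j+17\eta f]$, the estimate $\hat f(b,v_{-j})$ lies in $[(1-\eta)f,(1+17\eta)f]$. If $f>0$, this interval contains a number $2^{m+\omega}$ with probability at most $\log_2\frac{1+17\eta}{1-\eta}\le27\eta$. Otherwise the cap is the same for all these bids and all $j$. Monotonicity of $x$ then shows that $y$ packs every bidder in $z(v)$ with positive value. Hence $v(y(v))=v(z(v))$ with probability at least $1-27\eta$. If $f=0$, this equality always holds.

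\emph{The investment guarantee.} Fix $i$. We have $f(b,v_{-i})\le F_i$ for every $b$. By \eqref{eq:threshold}, the threshold of $i$ under $y$ is within $7\eta F_i$ of $c_i$ for every $\omega$. Her utility at any value $b$ is therefore within $7\eta F_i$ of $(b-c_i)^+=W^*(b,v_{-i})-F_i$. This gives $D_i\le(1+7\eta)F_i$.

By \eqref{eq:additive}, the residual welfare is at least $(1-14\eta)F_i$ whenever $v(y(v))=v(z(v))$. It is nonnegative otherwise. Thus
\[
R_i\ge(1-27\eta)(1-14\eta)F_i\ge(1-48\eta)D_i\ge(1-100\eps)D_i ,
\]
and Lemma~\ref{lem:residual} applies.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:det}}\label{app:det}

\begin{proof}[Proof of Theorem~\ref{thm:xcone}]
Put $q=\eps/4$, $m=\lfloor n^{q/20}\rfloor$, $r=\lceil\sqrt m\rceil$, $h=\lceil3r/q\rceil$ and $c=q/100$. For large $n$, the number $Q$ of calls per input is at most $2^{m^{1/3}}$. Also $n^c<h$ and $h/m\le n^{-c}$.

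\emph{The oracle.} Let $A$ consist of all sets of size at most $m$. A \emph{list} is an ordered tuple of $m$ distinct bidders. A \emph{move} removes one bidder from a list and reinserts her at any position, possibly the same one. The \emph{cells} of a list $L$ are the $m$ pairs $(j,L-j)$ with $j\in L$, where $L-j$ is the ordered tuple of the other members. Each cell belongs to exactly $m$ lists.

Mark each cell independently with probability $q$. Say that $j$ is marked in $L$ if $(j,L-j)$ is marked. A list is \emph{bad} if, for some $s\ge r$, more than $2qs$ of its first $s$ members are marked.

On input $v$, the algorithm $x$ forms the list $L$ of the $m$ highest bidders in decreasing order, with ties broken by index. It packs $j\in L$ if at least one of the following holds:
\begin{itemize}
\item $j$ is among the first $r$ members of $L$;
\item $j$ is unmarked in $L$;
\item some move of $j$ produces a bad list.
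\end{itemize}
Call the packed set $x(L)$. Raising a packed bidder's value moves her forward and leaves $L-j$ unchanged, so $x$ is monotone. If $L$ is bad, all its members are packed. Thus $x$ always packs at least a $1-2q$ fraction of every prefix of $L$. Summation by parts shows that it is a $(1-2q)$-approximation, whatever the marks are.

\emph{A second oracle.} For a set $S$ with $|S|\ge h$, let $A_S$ consist of the sets in $A$ that do not contain $S$. Define $x_S(L)=x(L)$, with one exception. If $S\subseteq L$, let $j$ be the last member of $S$ in $L$. If some move of $j$ gives a list $L'$ with $S\subseteq x(L')$, remove $j$ from the packed set.

The result is feasible for $A_S$. The rule is monotone: if $j$ is removed after moving forward, she was also the last member of $S$ before, and the same test applied to her. Only prefixes of length at least $h$ lose a member, and they lose at most one. So $x_S$ is a $(1-3q)$-approximation for $A_S$. Both oracles are therefore admissible, and all permitted feasibility tests have the same answers in $A$ and $A_S$.

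\emph{Using XCONE.} Let $y$ be the algorithm computed with oracle $x$. Let $U$ be a uniformly random set of $m$ bidders, independent of the marks. Start at the indicator profile $\mathbf 1_U$. While some bidder with value $1$ is unpacked by $y$, lower the value of the first such bidder to $0$. She remains unpacked by monotonicity, and the welfare does not fall by XCONE. After at most $m+1$ runs of $y$, this process reaches a set $S\subseteq U$ with
\begin{equation}\label{eq:fixed}
S\subseteq y(\mathbf 1_S),\qquad|S|\ge W_y(\mathbf 1_U).
\end{equation}
We show that two properties hold with probability $1-o(1)$.

\emph{Property 1: for every $S'\subseteq U$ with $|S'|\ge h$, every list queried on input $\mathbf 1_{S'}$ contains fewer than $q|S'|/4$ members of $U\setminus S'$.}

Fix the marks and draw $U$ in random order. There are at most $m^s$ ways to choose $s$ positions for $S'$. Given the bidders in those positions, the queries are determined, and $U\setminus S'$ is uniform among the remaining bidders. A fixed list contains at least $t$ of its members with probability at most $\binom mt(\frac m{n-m})^t\le n^{-t/2}$. For large $n$, the failure probability is at most
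\[
Q\sum_{s\ge h}m^sn^{-qs/8}\le Q\sum_{s\ge h}4^{-s}=o(1).
\]

Call a list $L$ \emph{typical} if it is not bad and, in case $|L\cap U|\ge r$, at least $\frac34q|L\cap U|$ members of $L\cap U$ are marked in $L$.

\emph{Property 2: every list within two moves of a list queried during the process is typical.}

Fix $U$ and reveal marks only as needed. At each query reveal, one at a time, the cells of all lists within two moves of the queried list. These are at most $m^5$ cells, and they determine the answer. Just before revealing a cell, \emph{register} every list that contains it and is not yet registered. At most $(m+1)Qm^6$ lists are registered during the process.

When a list is registered, none of its cells has been revealed. By Chernoff bounds, its conditional probability of being atypical is at most $me^{-qr/3}+e^{-qr/32}$. Since $r\ge\sqrt m$ and $Q\le2^{m^{1/3}}$, a union bound proves Property~2.

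\emph{The contradiction.} Fix marks and a set $U$ with both properties, and suppose $|S|\ge h$. Let $L\supseteq S$ be a list queried on input $\mathbf 1_S$, and let $L'$ be one move from $L$. By Property~2, at least $\frac34q|S|$ members of $U$ are marked in $L'$. By Property~1, more than $q|S|/2>r$ of them lie in $S$. No list within one move of $L'$ is bad, so $x(L')$ omits every marked member beyond the first $r$ positions. Hence $S\not\subseteq x(L')$.

It follows that $x$ and $x_S$ agree on all queries made on input $\mathbf 1_S$. With oracle $x_S$, the transformation therefore returns the same set. By \eqref{eq:fixed} this set contains $S$, so it is infeasible in $A_S$, a contradiction. Thus $W_y(\mathbf 1_U)\le|S|<h$, while $W^*(\mathbf 1_U)=m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:owf}]
Let $\pi$ be a one-way function. That is, $\pi$ is computable in polynomial time, and no probabilistic polynomial-time algorithm finds a preimage of $\pi(a)$ with non-negligible probability for uniform $a\in\{0,1\}^n$.

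\emph{The problem.} A non-null outcome is either a \emph{key} $a\in\{0,1\}^n$ or a \emph{label} $[b]$, where $b$ is a string of the output length of $\pi$. An allocation is feasible if its non-null outcomes are all keys or all labels. Put $Z=n^2$. There are two kinds of nonzero valuations.
\begin{itemize}
\item The \emph{small} valuation described by $a$ has value $1$ for the key $a$.
\item The \emph{large} valuation described by $b$ has value $Z$ for the label $[b]$ and for every key in $\pi^{-1}(b)$.
\end{itemize}
All other outcomes have value $0$.

Consider the following mechanism without payments. If some bidder is large, give each large bidder her label and nothing to the rest. Otherwise give each small bidder her key. Every bidder with a nonzero valuation gets a favorite outcome, except a small bidder facing a large one, and she cannot get a key with any report. So the mechanism is truthful. Its allocation ratio is at least $Z/(Z+n)\ge1-1/n$.

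Now take any polynomial-time truthful mechanism with investment ratio $\gamma>0$. Draw independent uniform keys $a_1,\dots,a_n$ and a uniform bidder $i$. Let $v$ be the corresponding profile of small valuations. Let $v'$ replace $v_i$ by the large valuation described by $\pi(a_i)$. The profile $v'$ can be generated from $\pi(a_i)$ without knowing $a_i$. So the probability that $i$ receives a key of positive value at $v'$ is negligible. Write $D=D_i(v_{-i})$. Since $W^*(v')=Z+n-1$ and $u_i(v')\le Z$, we have $D\ge n-1$.

\emph{Deterministic mechanisms.} Suppose $\gamma>1/(n-1)$. By Lemma~\ref{lem:residual}, $R_i(v)>1$ and $R_i(v')>1$. The first inequality implies that some bidder gets her key at $v$. With probability at least $1/n$, bidder $i$ does so, and she pays at most $1$. In that case truthfulness gives $u_i(v')\ge Z-1$. So at $v'$ she gets value $Z$ and pays at most $1$. As $R_i(v')>1$, another bidder gets her key at $v'$. By feasibility, $i$'s outcome is a key as well. This inverts $\pi$ with probability at least $1/n$, a contradiction.

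\emph{Randomized mechanisms.} Fix keys and a bidder $i$ for which the probability $e$ that $i$ receives a valuable key at $v'$ is $o(1)$. At $v'$, let $\lambda$ be her probability of getting value $Z$, and let $P$ be her expected payment. With probability $\lambda-e$ she gets her label, and then the others get no value. Hence $R_i(v')\le P+(1-\lambda+e)(n-1)$, and
\[
D\ \ge\ n-1+(1-\lambda)Z+P\ \ge\ (1-e)(n-1)+R_i(v').
\]
Lemma~\ref{lem:residual} gives $R_i(v')\ge\gamma D$ and $n-1\ge R_i(0,v_{-i})\ge\gamma D$. Therefore $D\ge(2-e)\gamma D$, that is, $\gamma\le1/(2-e)$.
\end{proof}

\end{document}
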